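# Optimal Pointwise Rate Exponents for Bandwidths Selected from a Finite-Precision Modulus of the Sample Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Politis, Tarassenko and Vasiliev estimate the smoothness $r$ of a density from the modulus of the sample characteristic function. They use the estimate to tune a flat-top kernel, aiming at a pointwise mean square error of $n^{-2r/(2r+1)}$ up to a logarithm. We determine what any bandwidth rule based on this modulus can achieve on Rosenblatt's classes with $r\ge1/2$, provided its risk bound tolerates an error of $\ln^2n/n$ in the modulus, measured in a weighted $L_2$ norm. Such a rule attains the exponent $2r/(2r+1)$ for at most one value of $r$. If its exponent tends to one as $r\to\infty$, then the exponent never exceeds $4r/(4r+3)$. The lower bounds hold at fixed compactly supported densities, along subsequences of sample sizes. We find all optimal exponent profiles and construct rules that attain them. With the same tolerance, a rule that also sees the phases loses only a logarithmic factor. The main tool is a coupling of samples from two different densities under which the moduli almost coincide.

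**Keywords:** kernel density estimators; bandwidth selection; sample characteristic function; adaptive estimation; lower bounds; smoothness class

## 1. Introduction

Consider estimating a density $f$ at a point $x$ from an i.i.d. sample $X_1,\dots,X_n$. Write $\phi$ for the characteristic function of $f$ and $\phi_n(s)=n^{-1}\sum_je^{isX_j}$ for its sample version. The flat-top kernel estimator [1] is

$$f_{n,h}(x)=\frac1{2\pi}\int\lambda(hs)\,\phi_n(s)\,e^{-isx}\,ds,\tag{1}$$

where $\lambda$ is real, even and compactly supported, $|\lambda|\le1$, and $\lambda=1$ on $[-1,1]$. If $\int|s|^r|\phi(s)|ds<\infty$, the bandwidth $h=n^{-1/(2r+1)}$ gives a mean square error (MSE) of $O(n^{-2r/(2r+1)})$.

For unknown $r$, Politis, Tarassenko and Vasiliev [2] estimate $r$ from integrals $\int_{A_n<|s|<B_n}|s|^\alpha|\phi_n(s)|ds$ and insert the result into the bandwidth of a recursive version of (1). For certain densities with regular Fourier tails they lose only a logarithmic factor. In general, their conditions on $A_n$ and $B_n$ involve the unknown $f$. It is natural to ask whether a better use of $|\phi_n|$ would give the same rate exponent for every density of every smoothness.

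The question concerns many selectors besides that of [2]. The rules of Chiu [3], Politis [4], and Glad, Hjort and Ushakov [5] are based on $|\phi_n|$, and so is least squares cross-validation; see Section 5.2 of [6]. All of them discard the phases of $\phi_n$.

The classical general obstructions are logarithmic. This is the price of pointwise adaptation [7–9], and also the pointwise price of global optimality found by Cai, Low and Zhao [10]. Closest to our question is Section 2.3 of Knapik, Szabó, van der Vaart and van Zanten [11]. In a Gaussian sequence model, they conjecture that one particular smoothness estimator, built from squared coefficients, is polynomially suboptimal for linear functionals at some fixed Sobolev signals. We know of no earlier lower bound for the class of rules based on $|\phi_n|$.

We show that, for the estimator (1) and $r\ge1/2$, the price of discarding the phases is a power of $n$, and we find this power. The one requirement on the rule is that its guarantee survive an error in $|\phi_n|$ comparable to the effect of altering $\ln^2n$ observations. Some such requirement is necessary, by Remark 1. The best exponents are then

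$$\Gamma_\kappa(r)=\min\Big\{1-\kappa,\ \max\Big(2r\kappa,\ \frac{4r}{4r+3}\Big)\Big\},\qquad0\le\kappa\le1,\tag{2}$$

where $\kappa$ is a characteristic of the rule and cannot depend on $r$. Note that $4r/(4r+3)$ is the usual exponent for smoothness $2r/3$.

The lower bound uses two known ideas. One is Ingster's prior with random signs [12]. The other comes from Mermin–Wagner arguments in statistical mechanics [13]: in one dimension, a slowly varying rotation of phases costs almost nothing. Sign ambiguities across gaps where a modulus is small are familiar in phase retrieval [14]. In our setting sampling noise fills the gaps and is dependent across frequencies, so we must prove that it does not transmit the phase.

Section 2 gives the definitions and Section 3 the coupling. The lower bounds are in Section 4 and the matching rules in Section 5. Section 6 contains the proofs, and Section 7 concludes.

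## 2. Problem Set-Up and Basic Definitions

By translation we take $x=0$. Put $\hat v(s)=\int v(y)e^{isy}dy$ and

$$\|v\|_{(r)}=\int(1+|s|)^r|\hat v(s)|\,ds,\qquad\|m\|_*^2=\int\frac{|m(s)|^2}{1+s^2}\,ds,\qquad\varepsilon_n=\frac{\ln^2n}{n}.$$

As in [2], Rosenblatt's class $\mathcal F_r^+$ consists of the continuous densities with $\|f\|_{(r)}<\infty$ and $\|f\|_{(r+\eta)}=\infty$ for all $\eta>0$.

A *modulus rule* is a sequence $H=(H_n)$ of Borel maps from the real functions $m$ with $\|m\|_*<\infty$ to $(0,\infty)$. Ideally it is applied to $m=|\phi_n|$. For example, any nonnegative smoothness estimator $r_n(|\phi_n|)$ gives the rule $H_n(m)=n^{-1/(2r_n(m)+1)}$. We define the risk and the exponent of a rule by

$$R_n(H,f)=E_f\sup_{m:\ \|m-|\phi_n|\|_*<\varepsilon_n}\big|f_{n,H_n(m)}(0)-f(0)\big|^2,\tag{3}$$

$$\gamma_H(r)=\inf_{f\in\mathcal F_r^+}\ \liminf_{n\to\infty}\frac{-\ln R_n(H,f)}{\ln n}.\tag{4}$$

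The error in (3) affects only the bandwidth, since (1) is computed from the exact data. As in [2], the density in (4) is fixed while $n$ grows, so no uniformity is demanded of the rule.

**Remark 1.** The exact function $|\phi_n|$ determines the pairwise distances $|X_i-X_j|$. Almost surely, these determine the sample up to translation and reflection [15]. With zero tolerance, every selector invariant under translation and reflection would therefore count as a modulus rule.

The tolerance in (3) is small. Altering one observation can change $\phi_n$ by order $1/n$ in $\|\cdot\|_*$, whereas $\|\phi_n-\phi\|_*$ is of order $n^{-1/2}$. The tolerance does obscure frequencies beyond about $\sqrt n$, which is why we work with $r\ge1/2$.

Below, $C$ and $c$ are positive constants that do not depend on $n$, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$.

## 3. Two Densities with Indistinguishable Moduli

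Let $\mathcal S$ be the set of $C^\infty$ densities with support in $(-1,1)$ such that $f(0)>0$ and

$$|f^{(j)}|\le C_{j,\eta}\,f^{1-\eta}\qquad\text{for all }j\ge1,\ 0<\eta<1,\tag{5}$$

with constants depending on $f$. An example is $c\exp\{-1/(1-4y^2)\}$ on $|y|<1/2$.

Given $f\in\mathcal S$, fix a compact interval $I$ around $0$ on which $f>0$, and a real $C^\infty$ function $u$ supported in $I$ with $u(0)=1$. For $t\ge1$ put

$$w_t(y)=\frac d{dy}\,\frac{u(y)\sin ty}{t},\qquad\text{so that}\qquad\hat w_t(s)=\frac s{2t}\big(\hat u(s-t)-\hat u(s+t)\big).$$

Then $w_t(0)=1$, $\int w_t=0$ and $|w_t|\le C$. Moreover, for all $A$ and $r$,

$$|\hat w_t(s)|\le C_A\big(1+\big||s|-t\big|\big)^{-A},\qquad\|w_t\|_{(r)}\asymp t^r\quad(t\to\infty).\tag{6}$$

For fixed $0<\delta<\nu\le1/2$ and a sequence $a=a_n>0$, define

$$N=n^\nu,\quad\ell=n^\delta,\quad J=\lfloor N/\ell\rfloor,\quad s_b=N+b\ell,\quad g=f+\frac aJ\sum_{b=1}^Jw_{s_b}.\tag{7}$$

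Thus $g(0)=f(0)+a$ and $\|g-f\|_{(r)}\le CaN^r$. If $a\to0$, then $g\in\mathcal S$ for large $n$. Let $B=\{s:N/2<|s|<4N\}$.

**Theorem 1.** *Let $f\in\mathcal S$, and let $g$ be given by (7) with $na^2=o(J^{3/2})$. Then i.i.d. samples of size $n$ from $f$ and from $g$ can be coupled so that their sample characteristic functions satisfy*

$$\big\||\phi_n^f|-|\phi_n^g|\big\|_*+\big\|(\phi_n^f-\phi_n^g)1_{B^c}\big\|_*=O_P(\ln n/n).\tag{8}$$

For small $\delta$, the theorem allows $a$ to be almost $N^{1/4}$ times the standard deviation $\sqrt{N/n}$ of a kernel estimator with bandwidth $1/N$. Such a peak is obvious in the data, yet the modulus does not reveal it at the precision (8).

## 4. Lower Bounds

### 4.1. Choice of the Bandwidth

The main result is the following.

**Theorem 2.** *For every modulus rule $H$ there is $\kappa\in[0,1]$ such that*

$$\gamma_H(r)\le\Gamma_\kappa(r)\qquad\text{for all }r\ge1/2.$$

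*In particular:*

*1°. $\gamma_H(r)\ge2r/(2r+1)$ holds for at most one $r\ge1/2$.*

*2°. If $\gamma_H(r)\to1$ as $r\to\infty$, then $\gamma_H(r)\le4r/(4r+3)$ for all $r\ge1/2$.*

*The theorem remains true if the infimum in (4) is restricted to densities supported in $[-1,1]$ with $f(0)>0$.*

**Example 1.** Suppose a modulus rule has the optimal exponent $4/5$ on $\mathcal F_2^+$. Then $\kappa=1/5$. On $\mathcal F_1^+$ its exponent is at most $4/7$, rather than $2/3$. For every $r\ge7/4$, it is at most $\min(4/5,2r/5)$, which the deterministic bandwidth $n^{-1/5}$ already achieves.

**Remark 2.** The error need not be adversarial. Theorem 2 also holds for the ordinary MSE if the rule observes $|\phi_n(s)|ds+\varepsilon_n\sqrt{1+s^2}\,dW(s)$, where $W$ is an independent Brownian motion. This is shown at the end of Section 6.2.

**Remark 3.** Theorem 2 does not contradict Theorem 3 of [2], where the tuning sequences may depend on $f$. Remark 2 of [2] suggests that this dependence can be removed on $\mathcal F_r^+$. The argument there presumes that $|s|^{r+1+\eta}|\phi(s)|\to\infty$ for all $\eta>0$, which does not follow from the definition of the class.

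### 4.2. Choice of the Whole Kernel

One may also let the modulus choose the shape of the kernel, as in Fourier shrinkage or thresholding. Let $\Lambda_n$ be a Borel map from $m$ to a function $\Lambda_n^m$ satisfying

$$\int|\Lambda_n^m(s)|^2(1+s^2)\,ds\le Cn.\tag{9}$$

This covers all uniformly bounded multipliers supported in $|s|\le n^{1/3}$. Replace $\lambda(hs)$ in (1) by $\Lambda_n^m(s)$, and define $R_n(\Lambda,f)$ and $\gamma_\Lambda(r)$ as before.

**Theorem 3.** *Assume (9). Suppose that, with the input $m=|\phi_n|$, the mean integrated square error is at most $n^{-1+o(1)}$ for each compactly supported $C^\infty$ density. Then $\gamma_\Lambda(r)\le4r/(4r+3)$ for all $r\ge1/2$.*

## 5. Adaptive Estimation with the Optimal Exponents

Let $\zeta$ be a circular complex normal variable with $E|\zeta|^2=1$, and put $\mu=E\sqrt{1+|\zeta|^2}$. For $N\in\{1,2,4,\dots\}$ with $N\le\sqrt n$, define

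$$S_N(m)=\int_N^{2N}\Big(\sqrt{1+n\,m(s)^2}-\mu\Big)ds.$$

This is a smoothed and centred version of the statistic of [2]. Call $N$ *active* if $S_N(m)>\sqrt N\ln^3n$. Let $\hat N$ be the smallest power of two that is at least $n^\kappa$ and exceeds every active $N$. Set $H_n^\kappa(m)=1/\hat N$.

**Theorem 4.** *Let $f$ be a continuous density with $\|f\|_{(r)}\le L$, and let $n\ge2$. The following hold with $C=C(r,L,\lambda)$.*

*1°. If $r\ge1/4$ and $0\le\kappa\le1$, then $R_n(H^\kappa,f)\le Cn^{-\Gamma_\kappa(r)}\ln^6n$.*

*2°. Suppose the rule receives a complex input with $\|m-\phi_n\|_*<\varepsilon_n$, and (3) is modified accordingly. Then a single rule has risk at most $C(\ln^6n/n)^{2r/(2r+1)}$ for all $r\ge1/2$.*

By Theorem 2 and part 1°, a function of $r\ge1/2$ can be guaranteed as the exponent of a modulus rule if and only if it lies below some $\Gamma_\kappa$. The same is true for the larger classes $\overline{\mathcal F}_r$ of [2], since part 1° applies to them with any smoothness slightly below $r$.

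Part 2° is a version of Lepskii's method [7]. We include it to show that the tolerance alone causes no polynomial loss.

## 6. Technical Proofs

### 6.1. Proof of Theorem 1

Put $v=g-f$. The assumptions give $a\to0$. By (6), $|\hat v|\le Ca/J$ and $\int|\hat v|\le Ca$. Also $\|\hat w_t\|_*\le C/t$. Hence

$$\|v\|_2^2\le Ca^2/J\le C\sqrt J/n,\qquad\|\hat v\|_*\le Ca/N\le Cn^{-1/2}.\tag{10}$$

*Step 1: Gaussian approximation.* By the Komlós–Major–Tusnády theorem [16], the empirical distribution function $G_n$ of $n$ uniform variables and a Brownian bridge $\mathbb B$ can be constructed so that

$$\sup_t|G_n(t)-t-n^{-1/2}\mathbb B(t)|=O_P(\ln n/n).$$

Let $W$ be Gaussian white noise on $L_2(\mathbb R)$, extended linearly to complex functions, and put $Z_f(s)=W(e^{is\cdot}\sqrt f)$. If $F$ is the distribution function of $f$, the process $\mathbb B(F(y))$ has the law of $W(\sqrt f\,1_{(-\infty,y]})-F(y)W(\sqrt f)$. The approximation error at $t=F(y)$ vanishes for $|y|\ge1$. Integration by parts and Plancherel's identity therefore give

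$$\big\|\phi_n^f-\phi-n^{-1/2}(Z_f-\phi Z_f(0))\big\|_*=O_P(\ln n/n).\tag{11}$$

Make the same construction for $g$ on a separate probability space. By (10), the term $n^{-1/2}\hat vZ_g(0)$ may be dropped, so

$$\big\|\phi_n^g-\phi-\hat v-n^{-1/2}(Z_g-\phi Z_g(0))\big\|_*=O_P(\ln n/n).\tag{12}$$

*Step 2: Equalizing the covariances.* The function $d=\sqrt g-\sqrt f$ is supported in $I$, and $\|d\|_2^2\le C\sqrt J/n$. Divide $I$ into $\lceil\sqrt J\rceil$ equal cells, and let $\Pi$ replace a function on $I$ by its cell averages. Define the finite-rank operator $Vw=d\,\Pi(w/\sqrt f)$. Then

$$Z_g(s)=W\big((\mathrm{Id}+V)(e^{is\cdot}\sqrt f)\big)+W\big(d\,(e^{is\cdot}-\Pi e^{is\cdot})\big).$$

The last term vanishes at $s=0$ and has second moment at most $C\|d\|_2^2\min(1,s^2/J)$. Its squared $\|\cdot\|_*$-norm thus has mean at most $C\|d\|_2^2/\sqrt J\le C/n$. Its contribution to (12) is $O_P(1/n)$.

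The Hilbert–Schmidt norm satisfies $\|V\|_{HS}^2\le C\sqrt J\|d\|_2^2\le CJ/n\to0$. The operator $\mathrm{Id}+V$ preserves the finite-dimensional span of the ranges of $V$ and $V^*$, and is the identity on its orthogonal complement. The Kullback–Leibler divergence between the laws of $W\circ(\mathrm{Id}+V)$ and $W$ is therefore $O(\|V\|_{HS}^2)$. So $W\circ(\mathrm{Id}+V)$ can be coupled to equal a white noise with probability tending to one. Consequently, (12) holds with $Z_g$ replaced by a copy of $Z_f$.

*Step 3: Discretization.* Let $M=n^4$, $Q=2M^2+1$ and $D=Q/M$. Consider the lattices

$$\mathbb L=\{j/M:|j|\le M^2\},\qquad\mathbb L^*=\{2\pi j/D:|j|\le M^2\},$$

regarded as cyclic groups with periods $D$ and $2\pi M$. Differences and distances on them are cyclic. For $z\in\mathbb R^{\mathbb L}$ put $\tilde z(s)=\sum_yz_ye^{isy}$, and let $[s]$ denote a point of $\mathbb L^*$ nearest to $s$.

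Set $p=f+n^{-12}$ and $\xi_y=\sqrt{p(y)}\,W(1_{[y,y+1/M)})$. These are independent $N(0,p(y)/M)$ variables. By (5), $\sqrt f$ is Lipschitz, so for $|s|\le n^2$,

$$E|Z_f(s)-\tilde\xi([s])|^2\le C(1+s^2)M^{-2}+CDn^{-12}\le Cn^{-4}.$$

Define real vectors $\theta_b$ and $\theta=\sum_b\theta_b$ by

$$\tilde\theta_b(s)=\frac{a\sqrt n}J\,\hat w_{s_b}(s)\,1\big\{\big||s|-s_b\big|\le\ell/8\big\},\qquad s\in\mathbb L^*.$$

By (6), and because $\hat v$ is uniformly Lipschitz, $\hat v(s)-n^{-1/2}\tilde\theta([s])=O(1/M)$ for $|s|\le n^2$. For such $s$ let

$$\Psi_z(s)=n^{-1/2}\tilde z([s])+\phi(s)\big(1-n^{-1/2}\tilde z(0)\big)1\{|[s]|\le N\},$$

and let $\Psi_z(s)=0$ for $|s|>n^2$. We have $\phi(s)=O(n^{-\infty})$ for $|s|\ge N/2$. The part of any characteristic function on $|s|>n^2$ has $\|\cdot\|_*$-norm at most $\sqrt2/n$. Steps 1 and 2 now give, with $\xi'$ a copy of $\xi$,

$$\|\phi_n^f-\Psi_\xi\|_*=O_P(\ln n/n),\qquad\|\phi_n^g-\Psi_{\xi'+\theta}\|_*=O_P(\ln n/n).\tag{13}$$

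Let $T(z)$ record $|\tilde z(s)|$ for $N<|s|<3N$, and $\tilde z(s)$ for all other $s\in\mathbb L^*$. If $T(z)=T(z')$, then $|\Psi_z|=|\Psi_{z'}|$ everywhere and $\Psi_z=\Psi_{z'}$ outside $B$. It therefore suffices to prove that the total variation distance satisfies

$$d_{TV}\big(T(\xi),T(\xi+\theta)\big)\to0.\tag{14}$$

Indeed, we can then couple $\xi$ and $\xi'$ so that $T(\xi)=T(\xi'+\theta)$ with probability tending to one. Attaching the two samples through their conditional laws in (13) gives (8).

*Step 4: Random signs are undetectable.* The density of $\xi$ is $q(z)\propto\exp(-\langle z,z\rangle/2)$, where

$$\langle z,z'\rangle=M\sum_y\frac{z_yz'_y}{p(y)}=\frac M{Q^2}\sum_{s,s'}\tilde z(s)\overline{\tilde z'(s')}\,\sigma(s'-s),\qquad\sigma(s)=\sum_y\frac{e^{isy}}{p(y)}.\tag{15}$$

By (5), $|p^{(j)}/p|\le C_{j,\eta}n^{12\eta}$ for every $\eta\in(0,1)$. Choosing $\eta$ small, depending on $j$ and $\delta$, gives

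$$|(\ln p)'|\le C\ell^{1/4},\qquad|(1/p)^{(j)}|\le C_jn^{13}\quad\text{for all }j.\tag{16}$$

Since $p$ is constant outside $[-1,1]$, its $D$-periodic extension is smooth. Summing by parts $j$ times gives $|\sigma(s)|\le C_jQn^{13}|s|^{-j}$. Thus, for each fixed $c>0$,

$$\sigma(s)=O(n^{-\infty})\qquad\text{uniformly over }s\in\mathbb L^*,\ |s|\ge c\ell.\tag{17}$$

In particular, $\langle\theta_b,\theta_{b'}\rangle=O(n^{-\infty})$ for $b\ne b'$.

Expanding $w_{s_b}$ in a Fourier series of period $D$ and using (6), we get

$$\theta_b(y)=\frac{a\sqrt n}{JM}\,w_{s_b}(y)+O(n^{-\infty}).$$

As $p\ge c$ on $I$, it follows that $\langle\theta_b,\theta_b\rangle\le Cna^2/J^2+O(n^{-\infty})$.

For $\omega\in\{-1,1\}^J$ let $\theta_\omega=\sum_b\omega_b\theta_b$. Take $\omega$ and $\omega'$ independent and uniform. The $\chi^2$-divergence of the mixture law of $\xi+\theta_\omega$ from the law of $\xi$ satisfies

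$$1+\chi^2=Ee^{\langle\theta_\omega,\theta_{\omega'}\rangle}=(1+o(1))\prod_b\cosh\langle\theta_b,\theta_b\rangle\le\exp\big(Cn^2a^4/J^3+o(1)\big)\to1.\tag{18}$$

*Step 5: The modulus does not reveal the signs.* We show that if fixed $\omega$ and $\omega'$ differ only in coordinate $b$, then

$$d_{TV}\big(T(\xi+\theta_\omega),T(\xi+\theta_{\omega'})\big)\le C/n,\tag{19}$$

uniformly in $b$ and $\omega$. Since $J/n\to0$, (18) and (19) imply (14).

Fix an integer $k\ge4/\delta$ and numbers $1/8<\alpha_1<\beta_1<\dots<\alpha_k<\beta_k<1/2$. Choose smooth even functions $\chi_j$ equal to $1$ on $[-\alpha_j,\alpha_j]$ and to $0$ outside $[-\beta_j,\beta_j]$. Put

$$\psi_j(s)=\chi_j\Big(\frac{s-s_b}\ell\Big)-\chi_j\Big(\frac{s+s_b}\ell\Big).$$

For $t\in\mathbb R^k$, let $U_t$ multiply $\tilde z(s)$ by $\exp(i\sum_jt_j\psi_j(s))$. The $\psi_j$ are odd, so the $U_t$ are commuting orthogonal maps of $\mathbb R^{\mathbb L}$. They satisfy $T\circ U_t=T$ and fix $\theta_{b'}$ for $b'\ne b$. The vector $U_t\theta_b$ depends only on $\sum_jt_j$ modulo $2\pi$, and equals $-\theta_b$ when this sum is $\pi$.

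For a measurable set $\mathcal A$ we can therefore define a smooth $2\pi$-periodic function $G$ by

$$G(t_1+\dots+t_k)=P\big(T(\xi+U_t\theta_\omega)\in\mathcal A\big)=\int1\{T(z+\theta_\omega)\in\mathcal A\}\,q(U_tz)\,dz.$$

For a function $\Phi$ on $\mathbb R^{\mathbb L}$, let $\partial_j\Phi(z)$ be the derivative of $\Phi(U_tz)$ in $t_j$ at $t=0$. Differentiating once in each $t_j$ gives $\|G^{(k)}\|_\infty\le\int|\partial_1\cdots\partial_kq|$. Every derivative of $G$ of positive order has a zero in each period. Hence

$$|G(\pi)-G(0)|\le\pi^k\|G^{(k)}\|_\infty\le\pi^k\sum_{\mathcal P}E\prod_{S\in\mathcal P}|\partial_S\ln q(\xi)|,\tag{20}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ and $\partial_S=\prod_{j\in S}\partial_j$.

Consider first a block with $|S|\ge2$. The operator $\partial_S$ multiplies the $(s,s')$ term of $\langle z,z\rangle$ in (15) by $\prod_{j\in S}i(\psi_j(s)-\psi_j(s'))$. The regions where different $\psi_j$ vary are at least $c\ell$ apart, so this product vanishes when $|s-s'|<c\ell$. By (17), $\partial_S\ln q(\xi)$ is $O(n^{-\infty})$ in $L_k$.

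Now consider $S=\{j\}$. The generator of $U_t$ in the direction $t_j$ is convolution with the real odd kernel $K_j(y)=Q^{-1}\sum_si\psi_j(s)e^{-isy}$. Summation by parts gives, for every $A$,

$$|K_j(y)|\le C_A\,\frac\ell M\,(1+\ell|y|)^{-A}.$$

Write $\xi_y=\sqrt{p(y)/M}\,\zeta_y$ with independent real standard normal $\zeta_y$. Since $K_j$ is odd,

$$\partial_j\ln q(\xi)=-\sum_{y,y'}K_j(y-y')\sinh\Big(\frac12\ln\frac{p(y')}{p(y)}\Big)\zeta_y\zeta_{y'}.$$

This quadratic form is symmetric with zero diagonal, so its second moment is twice the sum of its squared coefficients. Pairs with $|y-y'|>\ell^{-1/2}$ contribute $O(n^{-\infty})$. For the remaining pairs the hyperbolic sine vanishes unless $|y|\le2$, and by (16) it is at most $C\ell^{1/4}|y-y'|$ in absolute value. Therefore

$$E|\partial_j\ln q(\xi)|^2\le CM\sum_{y\in\mathbb L}\frac{\ell^2}{M^2}\,\frac{\ell^{1/2}y^2}{(1+\ell|y|)^4}+O(n^{-\infty})\le C\ell^{-1/2}.$$

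The $L_k$-norm of a Gaussian polynomial of degree two is at most $k-1$ times its $L_2$-norm [17]. By Hölder's inequality, the right side of (20) is at most $C\ell^{-k/4}\le C/n$. This proves (19) and the theorem. ∎

### 6.2. Proof of Theorem 2

The first lemma is a standard category argument. It turns bad densities that depend on $n$ into one fixed density.

**Lemma 1.** *Let $r>0$, and let $\mathcal O$ be a nonempty open subset of $(\mathcal S,\|\cdot\|_{(r)})$. Suppose that, for every $k$, the densities $g\in\mathcal O$ with $R_n(H,g)>n^{-\beta}$ for some $n\ge k$ are dense in $\mathcal O$. Then some $f\in\mathcal F_r^+$, supported in $[-1,1]$ and positive at $0$, satisfies $R_n(H,f)>n^{-\beta}$ for infinitely many $n$.*

*Proof.* For each fixed $m$, the function

$$1\{\|m-|\phi_n|\|_*<\varepsilon_n\}\,|f_{n,H_n(m)}(0)-t|^2$$

is lower semicontinuous in $(X_1,\dots,X_n,t)$. So is its supremum over $m$. Thus (3) is well defined, and by Fatou's lemma $R_n(H,\cdot)$ is lower semicontinuous under uniform convergence of densities.

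Convergence in $\|\cdot\|_{(r)}$ implies uniform convergence. Hence the completion $\overline{\mathcal O}$ consists of continuous densities supported in $[-1,1]$. For each $k$, the sets

$$\{g:R_n(H,g)>n^{-\beta}\text{ for some }n\ge k\},\qquad\{g:\|g\|_{(r+1/k)}>k\},\qquad\{g:g(0)>0\}$$

are open in $\overline{\mathcal O}$, the second again by Fatou's lemma. They are also dense. For the second set, add $t^{-r-1/(2k)}w_t$ to a member of $\mathcal O$, let $t\to\infty$, and use (6). By Baire's theorem some $f$ lies in all these sets, and it has the required properties. ∎

The second lemma shows that a modulus rule must pay for a small bandwidth. Fix $\kappa\in(0,1)$ and let $\mathcal E_n=\{H_n(|\phi_n|)<n^{-\kappa}\}$.

**Lemma 2.** *Let $f\in\mathcal S$ and $0<\eta<1$. There is $c>0$ such that, for all large $n$ with $P_f(\mathcal E_n)\ge1/2$, some $|y|\le\eta$ satisfies $R_n(H,f(\cdot+y))\ge cn^{\kappa-1}$.*

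*Proof.* Take a smooth $v$ supported in $(-\eta,\eta)$ with $0\le v\le1$ and $v(0)=1$. For integers $k\in[n^\kappa/4,n^\kappa/2]$ put

$$Y_k=\frac1n\sum_jv(X_j)e^{ikX_j}-\int v(y)e^{iky}f(y)\,dy.$$

Write $h=H_n(|\phi_n|)$. We have

$$\int v(y)e^{iky}f_{n,h}(y)\,dy=\frac1{2\pi}\int\lambda(hs)\phi_n(s)\hat v(k-s)\,ds.$$

On $\mathcal E_n$, $\lambda(hs)=1$ for $|s|\le n^\kappa$. Hence, uniformly on $\mathcal E_n$,

$$\int v(y)e^{iky}(f_{n,h}-f)(y)\,dy=Y_k+O(n^{-\infty}).$$

The variance of $v(X_1)\cos kX_1$ tends to $\frac12\int v^2f>0$ as $k\to\infty$. By the Berry–Esseen theorem, $P_f(|Y_k|\le c/\sqrt n)\le1/4$ for a small $c$ and all large $n$. So $E_f(1_{\mathcal E_n}|Y_k|^2)\ge c^2/(4n)$. Bessel's inequality now yields

$$\int_{-\eta}^\eta E_f\big(f_{n,h}(y)-f(y)\big)^2dy\ge c'n^{\kappa-1}.$$

Shifting the sample by $-y$ leaves $|\phi_n|$, and hence $h$, unchanged. The integrand is therefore at most $R_n(H,f(\cdot+y))$. ∎

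We next prove that, for $1/2\le r\le r'$ and every $\kappa>0$,

$$\gamma_H(r')\le1-\kappa\qquad\text{or}\qquad\gamma_H(r)\le\max\Big(2r\kappa,\frac{4r}{4r+3}\Big).\tag{21}$$

Assume first that $\kappa<1/(2r+1)$. Let $\mathcal U$ be the set of $f\in\mathcal S$ with $P_f(\mathcal E_n)\ge1/2$ for all large $n$.

*Case 1: $\mathcal U$ has nonempty interior $\mathcal O$ in $(\mathcal S,\|\cdot\|_{(r)})$.* Then $\mathcal O$ is also open for $\|\cdot\|_{(r')}$. Small translates of $f\in\mathcal S$ lie in $\mathcal S$ and are close to $f$ in that norm. By Lemma 2, Lemma 1 applies with smoothness $r'$ and any $\beta>1-\kappa$. This gives the first alternative in (21).

*Case 2: $\mathcal S\setminus\mathcal U$ is dense in $(\mathcal S,\|\cdot\|_{(r)})$.* Fix $f\in\mathcal S\setminus\mathcal U$. In (7) choose

$$\max\Big(\kappa,\frac2{4r+3}\Big)<\nu<\frac1{2r+1},\qquad a=\frac{N^{-r}}{\ln n},\tag{22}$$

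and take $\delta$ so small that $1-2r\nu<\frac32(\nu-\delta)$. Then Theorem 1 applies and $\|g-f\|_{(r)}\to0$.

For infinitely many $n$, the coupled samples have both of the following properties with probability at least $1/3$: the left side of (8) is less than $\varepsilon_n$, and $h=H_n(|\phi_n^f|)\ge n^{-\kappa}$. On this event $m=|\phi_n^f|$ is an admissible input in (3) for both samples. For large $n$, $\lambda(hs)=0$ when $|s|>N/2$. The two estimates at $0$ thus differ by at most

$$\int_{|s|\le N/2}|\phi_n^f-\phi_n^g|\,ds\le CN^{3/2}\varepsilon_n=o(a),$$

because $\nu(r+3/2)<1$ when $r\ge1/2$. Their targets differ by $a$, so one of the two errors is at least $a/3$. Hence

$$R_n(H,f)+R_n(H,g)\ge a^2/27.\tag{23}$$

Lemma 1 applies with $\mathcal O=\mathcal S$ and any $\beta>2r\nu$. Letting $\nu$ decrease to its lower limit gives the second alternative in (21).

Taking $r'=r$ and $\kappa\uparrow1/(2r+1)$ shows that $\gamma_H(r)\le2r/(2r+1)$. This proves (21) for $\kappa\ge1/(2r+1)$ as well.

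To finish, let $\bar\gamma=\sup_{r\ge1/2}\gamma_H(r)\le1$. If $\bar\gamma\le0$, take $\kappa=1$. Otherwise take $\kappa=1-\bar\gamma$, so that $\gamma_H\le1-\kappa$.

Given $r$ and $\kappa'>\kappa$, choose $r'\ge1/2$ with $\gamma_H(r')>1-\kappa'$ and $\gamma_H(r')\ge\gamma_H(r)$. Put $r_0=\min(r,r')$. Applying (21) to $r_0$, $r'$ and $\kappa'$ gives

$$\gamma_H(r)\le\gamma_H(r_0)\le\max\Big(2r_0\kappa',\frac{4r_0}{4r_0+3}\Big)\le\max\Big(2r\kappa',\frac{4r}{4r+3}\Big).$$

Letting $\kappa'\downarrow\kappa$ proves $\gamma_H\le\Gamma_\kappa$.

Assertion 1° follows because $\Gamma_\kappa(r)\le2r/(2r+1)$, with equality only for $\kappa=1/(2r+1)$. In 2° we must have $\kappa=0$. All the bad densities came from Lemma 1, which gives the last assertion. ∎

In the model of Remark 2, define $\mathcal E_n$ from the noisy input. Both lemmas still hold, since Fatou's lemma and translation invariance still apply. In Case 2, given the samples, the Kullback–Leibler divergence between the two inputs is $\frac12\varepsilon_n^{-2}\||\phi_n^f|-|\phi_n^g|\|_*^2=o_P(1)$. The inputs can thus be coupled to coincide with probability tending to one, and (23) follows as before.

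### 6.3. Proof of Theorem 3

Fix any $f\in\mathcal S$ and choose the parameters as in (22) with $\kappa=0$. Then $a\ge n^c\sqrt{N/n}$ for some $c>0$ and all large $n$. Work on the event that the left side of (8) is less than $\varepsilon_n$. Use the input $m=|\phi_n^f|$ for both samples, and write $\Lambda=\Lambda_n^m$. By (9) and the Cauchy–Schwarz inequality, the two estimates at $0$ differ by at most

$$\int_{B^c}|\Lambda|\,|\phi_n^f-\phi_n^g|+\int_B|\Lambda|\big(|\phi_n^f|+|\phi_n^g|\big)\le C\sqrt n\,\varepsilon_n+2\int_B|\Lambda\phi_n^f|.$$

The last integral is at most $C\sqrt N\|\Lambda\phi_n^f-\phi\|_2+O(n^{-\infty})$. By Plancherel's identity and the hypothesis, this is $o_P(a)$. Also $\sqrt n\,\varepsilon_n=o(a)$.

Thus (23) holds for $\Lambda$ and all large $n$. Lemma 1 holds for $\Lambda$ with the same proof and gives $\gamma_\Lambda(r)\le2r\nu$. Now let $\nu\downarrow2/(4r+3)$. ∎

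### 6.4. Proof of Theorem 4

We may assume that $n$ is large. Note that $\int|\phi|\le L$ and $f\le L/(2\pi)$.

*Proof of 1°.* The function $\rho(z)=\sqrt{1+|z|^2}$ on $\mathbb C=\mathbb R^2$ has bounded derivatives of orders one to three, and a positive definite Hessian. The function $\Delta(w)=E\rho(w+\zeta)-\mu$ is even and 1-Lipschitz, vanishes at $0$, and also has a positive definite Hessian. Hence

$$c\min(|w|,|w|^2)\le\Delta(w)\le|w|.\tag{24}$$

We first compute the mean of $S=S_N(|\phi_n|)$. In $\sqrt n(\phi_n(s)-\phi(s))$, replace the summands one at a time by normal vectors with the same covariance. By Taylor's formula, this changes $E\rho(\sqrt n\phi_n(s))$ by $O(n^{-1/2})$. The covariance matrix of $(\cos sX_1,\sin sX_1)$ differs from half the identity by $O(|\phi(s)|+|\phi(2s)|)$. Since the Hessian of $\rho$ is bounded, Gaussian interpolation gives

$$\big|E\rho(\sqrt n\phi_n(s))-\mu-\Delta(\sqrt n\phi(s))\big|\le C\big(n^{-1/2}+|\phi(s)|+|\phi(2s)|\big).$$

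The integral of the right side over $[N,2N]$ is bounded, because $N\le\sqrt n$.

For the fluctuations, let $S^{(j)}$ be $S$ with the $j$th summand deleted from $\phi_n$. Taylor's formula gives

$$S-S^{(j)}=n^{-1/2}\,\mathrm{Re}\int_N^{2N}v_j(s)e^{isX_j}ds+O(N/n),$$

where $|v_j|\le1$ and $v_j$ depends only on the other observations. Thus $|S-S^{(j)}|\le CN/\sqrt n$. By Plancherel's identity and the bound on $f$, the second moment of $S-S^{(j)}$ given the other observations is at most $CN/n$. The increments of the Doob martingale of $S$ inherit both bounds.

Freedman's inequality [18] states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $t$ with probability at most $2\exp\{-t^2/(2V+2bt)\}$. It gives

$$P(|S-ES|>\sqrt N\ln n)=O(n^{-\infty}).$$

Finally, every admissible input $m$ satisfies

$$|S_N(m)-S|\le\sqrt n\int_N^{2N}\big|m-|\phi_n|\big|\,ds\le C\sqrt n\,N^{3/2}\varepsilon_n\le C\sqrt N\ln^2n.$$

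Hence, outside an event of probability $O(n^{-\infty})$,

$$\Big|S_N(m)-\int_N^{2N}\Delta(\sqrt n\phi(s))\,ds\Big|\le C\sqrt N\ln^2n\tag{25}$$

for all admissible $m$ and all dyadic $N\le\sqrt n$. The exceptional event contributes $O(n^{-\infty})$ to the risk, since the estimate is always $O(n)$.

Put $b_N=\int_N^{2N}|\phi|\le LN^{-r}$. If $N$ is active, (24) and (25) give $\sqrt n\,b_N\ge\sqrt N$. Therefore

$$\hat N\le N^*:=C\max\big(n^\kappa,n^{1/(2r+1)}\big).$$

If $N\le\sqrt n$ is not active, then

$$\int_N^{2N}\min\big(\sqrt n|\phi|,\,n|\phi|^2\big)ds\le C\sqrt N\ln^3n.$$

Applying the Cauchy–Schwarz inequality on the set where $\sqrt n|\phi|\le1$ gives $b_N\le CN^{3/4}n^{-1/2}\ln^3n$. For $N>\sqrt n$ the same bound follows from $b_N\le LN^{-r}$ and $r\ge1/4$.

The bias function $h\mapsto Ef_{n,h}(0)-f(0)$, evaluated at $h=1/\hat N$, is thus bounded in absolute value by the dyadic sum

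$$C\sum_{N\ge\hat N}\min\Big(N^{-r},\frac{N^{3/4}\ln^3n}{\sqrt n}\Big)\le C\min\Big\{n^{-r\kappa},\Big(\frac{\ln^6n}n\Big)^{2r/(4r+3)}\Big\}.$$

The stochastic part contributes at most the dyadic sum $\sum_{N\le N^*}\operatorname{Var}f_{n,1/N}(0)\le CN^*/n$. Since $\Gamma_\kappa(r)\le2r/(2r+1)$, assertion 1° follows.

*Proof of 2°.* Define $\hat N$ as before with $\kappa=0$, but call $N\le\sqrt n$ active if

$$\Big|\frac1{2\pi}\int\big(\lambda(s/(2N))-\lambda(s/N)\big)m(s)\,ds\Big|>\sqrt{N/n}\,\ln^3n.$$

Let $d_N=Ef_{n,1/(2N)}(0)-Ef_{n,1/N}(0)$, so that $|d_N|\le CN^{-r}$. The input error changes the statistic by at most $CN^{3/2}\varepsilon_n\le C\sqrt{N/n}\ln^2n$. By Bernstein's inequality, outside an event of probability $O(n^{-\infty})$, all the statistics are within $C\sqrt{N/n}\ln^2n$ of $|d_N|$.

On this event $\hat N\le Cn^{1/(2r+1)}$, and $|d_N|\le C\sqrt{N/n}\ln^3n$ for all dyadic $N\ge\hat N$. For $N>\sqrt n$ the last bound uses $r\ge1/2$. By telescoping, the bias is at most

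$$C\sum_N\min\big(N^{-r},\sqrt{N/n}\,\ln^3n\big)\le C(\ln^6n/n)^{r/(2r+1)}.$$

The stochastic part is bounded as in 1°. ∎

## 7. Conclusions

For flat-top estimation at a point on Rosenblatt's classes with $r\ge1/2$, the profiles (2) describe exactly the exponents available to a bandwidth rule that reads $|\phi_n|$ with tolerance $\ln^2n/n$. In this setting, no improved estimator of $r$ based on the modulus can give the optimal exponent on two different classes. Access to the phases restores it on all of them.

Several questions remain open. We have not determined the logarithmic factors, or the effect of a tolerance polynomially smaller than $1/n$. The lower bounds concern the estimator (1) and the multipliers of Section 4.2, and do not cover the recursive estimator of [2]. Finally, our construction uses gaps in the spectrum of the perturbation, so it does not settle the case where $|\phi|$ has monotone tails.
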